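# THE EXACT PRICE OF BIAS REDUCTION IN ESTIMATION OF MODEL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a normal linear model with known variance is estimated from $n$ observations on $K<n$ ordered covariates. Bias is maximized over regression functions at squared distance at least $\delta n$ from every underfitted model, and variance over all regression functions. Among estimators with variance $e^{o(n)}$, the least bias is shown to be $\exp\{-(\pi^2/8+o(1))\delta n\}$. The constant $\pi^2/8$ falls to $1/2$ if it must hold for all $\delta$ at once, and to $1/8$ for estimators confined to $[0,K]$. Any larger constant costs exponential variance, and the exact trade-off between the two exponents is found in closed form when $K=o(n)$. An application gives the minimax exponent for estimating a proportion of separated nonzero effects from a large contaminated sample.

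## 1. Introduction

Let $y$ be an $n$-variate normal vector with identity covariance matrix and mean $f=X\beta$, where the fixed matrix $X$ has $K\ge1$ columns. The model dimension $k_0$ is the index of the last nonzero coordinate of $\beta$, with $k_0=0$ if $\beta=0$. Write $P_k$ for the projection on the first $k$ columns. We use the following conditions of Loh and Zheng [10], the first of which is assumed throughout.

C1. $K<n$ and $X$ has rank $K$.

C2. $f^\top(I-P_k)f\ge\delta n$ for all $k<k_0$.

The dimension selected by the final prediction error criterion has a positive limiting bias [13]. Loh and Zheng treated $k_0$ as a numerical parameter and showed that shrinkage can lower both the limiting bias and the limiting variance. We ask how far the bias can be lowered by any method, and what this costs in variance. The question matters whenever estimates from many regressions are averaged, since averaging removes variance and leaves bias.

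Put $\mu=(\delta n)^{1/2}$. Apply the Gram–Schmidt process to the columns of $X$, and let $z$ and $\theta$ be the resulting coordinates of $y$ and $f$. Then $z\sim N(\theta,I_K)$ is sufficient, $k_0$ is the index of the last nonzero $\theta_j$, and C2 says that $\theta$ lies in
$$\Theta_\mu=\{\theta:\ \theta=0\ \text{ or }\ |\theta_{k_0}|\ge\mu\}.$$
For a real-valued, possibly randomized, estimator $\hat k$ define
$$B=\sup_{\theta\in\Theta_\mu}|E_\theta\hat k-k_0|,\qquad S^2=\sup_{\theta\in\mathbb R^K}\operatorname{Var}_\theta\hat k. \tag{1}$$
Separation is needed in the definition of $B$ because $k_0$ is discontinuous. It is not imposed in the definition of $S$. Limits are taken as $\mu\to\infty$, and $K$ may vary with $\mu$. For fixed $\delta$, C1 implies $\log K=o(\mu^2)$.

If $0\le\hat k\le K$, then $\hat k/K$ is a test of $\theta=0$ against $\theta=(0,\dots,0,\mu)$. The Neyman–Pearson lemma gives
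$$B\ge K\Phi(-\mu/2)\ge\exp\{-(1/8+o(1))\mu^2\}, \tag{2}$$
where $\Phi$ is the standard normal distribution function. We show that a vanishingly small excursion outside $[0,K]$ multiplies this exponent by exactly $\pi^2$.

This is the endpoint of an explicit curve. For $0\le\alpha<\pi/2$ let
$$s(\alpha)=\frac\pi4(\alpha\sec^2\alpha-\tan\alpha),\qquad b(\alpha)=\frac{\pi^2}8\sec^2\alpha-s(\alpha). \tag{3}$$
Both functions increase to infinity, from $s(0)=0$ and $b(0)=\pi^2/8$. Our main result is that
$$S\le e^{\{s(\alpha)+o(1)\}\mu^2}\quad\text{implies}\quad B\ge e^{-\{b(\alpha)+o(1)\}\mu^2}, \tag{4}$$
and that estimators depending on $\mu$ attain both exponents. Attainment is proved for $\alpha=0$ when $\log K=o(\mu^2)$, and for $\alpha>0$ when $K=o(\mu^2)$ (Theorems 1, 2 and 4). Theorem 3 treats unknown $\delta$, Theorem 5 unordered covariates, and Theorem 6 the pooling of contaminated regressions.

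Doss and Sethuraman [6] proved that, when no unbiased estimator exists, variance must diverge as bias tends to zero. They gave no rate. Low [11] determined the trade-off for linear functionals in white noise. Derumigny and Schmidt-Hieber [5] gave general lower bounds. Their inequality of Cramér–Rao type yields $S\ge(1-2B)/\mu$ here, which stays bounded as $B\to0$.

The closest constructions concern the number of nonzero normal means. Cai, Jin and Low [2] obtained minimax rates for two-point mixtures. Jin [8] and Carpentier and Verzelen [3] used Fourier integrals of the kind that appear below. The separation rates in [3] are sharp up to constant factors, which in our problem are constants in the exponent. Polyanskiy and Wu [12] combined duality with complex analysis to bound minimax risks, and §5 uses a duality argument of that kind.

## 2. Lower bound

For $A>0$ and $\operatorname{Im}q>0$ define
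$$L(q)=\frac1\pi\log\frac{q+A}{q-A},$$
using the principal branch. Then $-1<\operatorname{Im}L<0$, and $qL(q)\to2A/\pi$ at infinity. On the real axis, $\operatorname{Im}L=-1$ for $|q|<A$. For $|q|>A$, $L$ is real and $|qL(q)|\ge2A/\pi$.

The following lemma limits how quickly the mean of an estimator can move from one level to another and stay there.

**Lemma 1.** *Suppose that $h$ is entire, that $B$ and $S$ are finite, and that for real $u,v$,*
$$|h(0)-1|\le B,\qquad |h(u)|\le B\quad\text{if }|u|\ge\mu, \tag{5}$$
$$|h(u+iv)-h(u)|\le S(e^{v^2}-1)^{1/2}. \tag{6}$$
*Then for $0<\alpha<\pi/2$ and $\omega=2\alpha/\pi$,*
$$1-B\le B^{\omega}\{B+(1+\mu)S\}^{1-\omega}\exp\Big(\frac\pi4\mu^2\tan\alpha\Big). \tag{7}$$

*Proof.* Letting $v\to0$ in (6) gives $|h'|\le S$ on the real axis, so $|h|\le B+\mu S$ there. Hence
$$|h(u+iv)|\le Me^{v^2/2},\qquad M=B+(1+\mu)S. \tag{8}$$
The even part of $h$ also satisfies (5) and (8), so we may assume that $h$ is even.

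Take $A=\pi\mu/2$ and $p=A\tan\alpha$, and set
$$H(q)=h\big((q^2+p^2)^{1/2}L(q)\big).$$
Since $h$ is even, $H$ is holomorphic in the upper half-plane, and $H(ip)=h(0)$. The argument of $h$ is bounded outside neighborhoods of $\pm A$. Near $\pm A$, the square root is a real constant plus $O(|q\mp A|)$, while $L$ grows logarithmically and has bounded imaginary part. The argument therefore has bounded imaginary part everywhere, and $H$ is bounded by (8).

For real $q$ with $|q|>A$, the argument is real with modulus at least $2A/\pi=\mu$, so $|H(q)|\le B$. For $|q|<A$, its imaginary part has square $q^2+p^2$, so
$$\log|H(q)|\le\log M+(q^2+p^2)/2.$$
The Poisson kernel $p/\{\pi(q^2+p^2)\}$ gives mass $\omega$ to $\{|q|>A\}$. The Poisson–Jensen inequality now yields
$$\log|h(0)|\le\omega\log B+(1-\omega)\log M+\int_{-A}^A\frac{q^2+p^2}{2}\,\frac{p\,dq}{\pi(q^2+p^2)}.$$
The integral equals $Ap/\pi=(\pi/4)\mu^2\tan\alpha$. $\square$

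**Theorem 1.** *Every estimator with finite $B$ and $S$ satisfies (7), for all $K\ge1$, $\mu>0$ and $0<\alpha<\pi/2$. Consequently (4) holds for each $0\le\alpha<\pi/2$.*

*Proof.* Restrict attention to $\theta=(u,0,\dots,0)$, for which $z_1$ is sufficient. Let $g(z_1)=1-E(\hat k\mid z_1)$, and let $\varphi$ be the standard normal density. Then
$$h(\zeta)=\int g(z)\varphi(z-\zeta)\,dz$$
is entire and $h(u)=1-E_\theta\hat k$, so (5) holds. Also
$$h(u+iv)=E_\theta\{g(z_1)e^{iv(z_1-u)+v^2/2}\}.$$
The exponential factor has mean $1$ and variance $e^{v^2}-1$. The Cauchy–Schwarz inequality gives (6), and hence (7).

For $\alpha>0$, take logarithms in (7) and use the identity
$$\omega b(\alpha)-(1-\omega)s(\alpha)=\frac\pi4\tan\alpha \tag{9}$$
to obtain (4). If $S\le e^{o(\mu^2)}$, then (7) gives
$$\limsup\mu^{-2}\log(1/B)\le\frac{\pi^2}8\,\frac{\tan\alpha}\alpha$$
for every $\alpha>0$. Letting $\alpha\downarrow0$ proves the remaining case. $\square$

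## 3. Corrected estimator

We start from the backward testing rule (see Anderson [1])
$$\check k=\max\{j:|z_j|>a\},\qquad\max\emptyset=0.$$
For $a\le\mu/2$ and $\theta\in\Theta_\mu$, a union bound gives
$$P_\theta(\check k\ne k_0)\le Ke^{-a^2/2}. \tag{10}$$
Thus $a=\mu/2$ attains the exponent in (2) when $\log K=o(\mu^2)$. We shall use a smaller $a$ and add a correction.

The correction is built from an entire function of small exponential type that follows $e^{-t^2/2}$ over a long interval. We obtain it by replacing a density of zeros with point masses, a standard device in the theory of multipliers [9, Chapter X]. Write
$$w(t)=\tfrac12\min(t^2,A^2),\qquad U(p)=\frac2\pi\int_0^pr\arctan(A/r)\,dr,$$
and note that $0\le U'(p)\le\min(p,2A/\pi)$. The letter $C$ denotes absolute constants.

**Lemma 2.** *For $A\ge2$ there is an entire function $G(q)=\prod_{j\ge1}(1-q^2/t_j^2)$, with all $t_j>0$, such that*

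(a) $|G(q)|\le e^{U(|q|)}\le e^{2A|q|/\pi}$ *for all $q$;*

(b) $|G(t)|\le(1+|t|)\exp\{CA\log A-w(t)\}$ *for real $t$;*

(c) $|G(q)|\ge C^{-1}|q|^{-3}e^{-w(\operatorname{Re}q)}$ *if $|\operatorname{Im}q|\ge2$;*

(d) $G(ip)\ge C^{-1}p^{-3}e^{U(p)}$ *if $p\ge2$.*

*Proof.* For $t>0$ let $\rho(t)=t\operatorname{Re}L(t)/\pi$ and $Q(t)=\int_0^t\rho$. The function $\rho$ is positive and locally integrable, and tends to $2A/\pi^2$ at infinity. Define $t_j$ by $Q(t_j)=j$. Since $t_j$ grows linearly, the product converges.

For $q=u+iv$ with $v>0$, put
$$\Lambda(q)=\int_0^\infty\log(1-q^2/t^2)\rho(t)\,dt,\qquad V=\operatorname{Re}\Lambda .$$
The function $L$ belongs to the Hardy space $H^2$, and $\operatorname{Re}L$ is odd on the real axis. The Schwarz formula gives
$$\Lambda'(q)=\frac q\pi\int_{-\infty}^\infty\frac{\operatorname{Re}L(t)}{q-t}\,dt=-iqL(q).$$
Since $\Lambda(ip)\to0$ as $p\downarrow0$, we have $V(q)=\operatorname{Im}\int_0^q\xi L(\xi)\,d\xi$. Thus $V$ extends continuously to the real axis, where $V(u)=-w(u)$. From $L(ir)=-(2i/\pi)\arctan(A/r)$ we also get $V(ip)=U(p)$.

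Both $V(u+iv)$ and $|G(u+iv)|$ increase with $v\ge0$, because $|t-q||t+q|$ does. Moreover $|qL(q)|\le CA\{1+\log(A/v)\}$ for $0<v\le1$. Therefore
$$V(u+iv)\ge-w(u),\qquad V(u+i)\le-w(u)+CA\log A. \tag{11}$$

It remains to compare $\log|G|$ with $V$. Let $\psi(t)=\log|1-q^2/t^2|$. Integration by parts gives
$$\log|G(q)|-V(q)=\int_0^\infty(Q-\lfloor Q\rfloor)\,d\psi. \tag{12}$$
Because $e^{2\psi}$ is a convex quadratic in $t^{-2}$, the function $\psi$ decreases from $+\infty$ to its infimum $\psi_*\le0$ and then increases to $0$. The second phase may be absent. Each of $|1\pm q/t|$ is at least $v/|q|$, and one of them is at least $1$, so $\psi_*\ge\log(v/|q|)$. Hence (12) implies
$$|G(q)|\le(|q|/v)e^{V(q)}.$$
On the imaginary axis this proves (a), since $|G(q)|\le G(i|q|)$. At $q=u+i$, together with (11) and monotonicity, it proves (b).

Now let $v\ge2$. For $t\le1$ we have $Q(t)\le t$ and $|\psi'(t)|\le3/t$. So (12) is at least
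$$-3-\{\psi(1)-\psi_*\}\ge-3-\log(1+|q|^2)-\log|q|.$$
Thus $|G(q)|\ge C^{-1}|q|^{-3}e^{V(q)}$. This gives (d), and (c) follows from (11) and symmetry. $\square$

We next show that a small perturbation of an indicator makes its mean far smaller than a normal tail probability. Let $\chi$ be the indicator of $[-a,a]$, and write $E_ug=\int g(z)\varphi(z-u)\,dz$.

**Lemma 3.** *Fix $0<\eta<1/3$, and let $a=\eta\mu$ and $A=\pi(1-3\eta)\mu/2$. For large $\mu$ there is a real function $r$ with*
$$\sup|r|\le e^{-a^2},\qquad|E_u(\chi+r)|\le e^{-A^2/2}\quad\text{for all }|u|\ge\mu.$$

*Proof.* Define
$$F(q)=\frac{2\sin aq}{q}\,e^{-q^2/2},\qquad D(q)=G(q)\Big(\frac{\sin aq}q\Big)^3.$$
Then $E_u\chi=(2\pi)^{-1}\int F(t)e^{itu}dt$. By Lemma 2, $D$ has exponential type at most $2A/\pi+3a=\mu$, and for real $t$,
$$|D(t)|\le(1+|t|)^{-2}\exp\{o(\mu^2)-w(t)\}.$$

Let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}q|<a$. At $q=t\pm ia$ we have $|\sin aq|\ge\sinh a^2$, so Lemma 2(c) gives
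$$|F(q)/D(q)|\le C|q|^5\exp\{w(t)-t^2/2-3a^2/2\}.$$
Hence $\int_\Gamma|F/D|\,|dq|\le\exp\{-3a^2/2+o(\mu^2)\}$. For real $t$ put
$$R(t)=\frac{D(t)}{2\pi i}\int_\Gamma\frac{F(q)\,dq}{D(q)(q-t)}.$$
The preceding bounds show that, for large $\mu$,
$$|R(t)|\le(1+|t|)^{-2}\exp\{-a^2-w(t)\}. \tag{13}$$

By Cauchy's formula,
$$F(t)-R(t)=\frac1{2\pi i}\int_\Gamma\frac{F(q)}{D(q)}\,\frac{D(q)-D(t)}{q-t}\,dq .$$
As a function of $t$, the difference quotient is entire of type at most $\mu$. Its norm in $L^2(\mathbb R)$ is at most $C(|D(q)|+\|D\|_2)$, so the integral converges in $L^2$. By the Paley–Wiener theorem, the Fourier transform of $F-R$ is supported in $[-\mu,\mu]$. That transform is continuous because $F-R$ is integrable. Therefore
$$E_u\chi=\frac1{2\pi}\int R(t)e^{itu}\,dt,\qquad|u|\ge\mu.$$

Finally, set
$$r(z)=-\operatorname{Re}\frac1{2\pi}\int_{-A}^AR(t)e^{t^2/2+itz}\,dt.$$
For $|u|\ge\mu$ we obtain $E_u(\chi+r)=\operatorname{Re}(2\pi)^{-1}\int_{|t|>A}R(t)e^{itu}dt$. Both assertions follow from (13). $\square$

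The corrected estimator is
$$\hat k=\sum_{k=1}^K\Big\{1-\prod_{j=k}^Kg(z_j)\Big\},\qquad g=\frac{\chi+r}{E_0(\chi+r)}. \tag{14}$$
Replacing $g$ by $\chi$ in this sum gives $\check k$.

**Theorem 2.** *Suppose $\log K=o(\mu^2)$. If $\eta\to0$ sufficiently slowly, the estimator (14) satisfies*
$$B=\exp\{-(\pi^2/8+o(1))\mu^2\},\qquad\sup_z|\hat k-\check k|\to0,\qquad\sup_{\theta\in\Theta_\mu}E_\theta(\hat k-k_0)^2\to0.$$
*In particular, $S\le K+1$ eventually, and (4) is sharp for $\alpha=0$.*

*Proof.* First fix $\eta$. For large $\mu$, Lemma 3 gives $\sup|g-\chi|\le\kappa$, where $\kappa=2e^{-a^2/2}$. Since $K\kappa\to0$,
$$|\hat k-\check k|\le K\{(1+\kappa)^K-1\}\le4K^2e^{-a^2/2}.$$
Together with (10), this bounds the mean-square error on $\Theta_\mu$ by $3K^3e^{-a^2/2}$ for large $\mu$. Both bounds tend to zero.

The $z_j$ are independent and $E_0g=1$. Hence the terms of (14) with $k>k_0$ have mean zero, and
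$$E_\theta\hat k-k_0=-\sum_{k=1}^{k_0}\prod_{j=k}^{k_0}E_{\theta_j}g .$$
Each product contains the factor with $j=k_0$, whose modulus is at most $2e^{-A^2/2}$. The other factors have modulus at most $1+\kappa$. Thus, eventually,
$$B\le3K\exp\{-\pi^2(1-3\eta)^2\mu^2/8\}.$$
A diagonal argument lets $\eta$ tend to zero. Theorem 1 supplies the matching lower bound. $\square$

Rounding $\hat k$ at random to a neighboring integer, so as to preserve its mean, adds at most $E_\theta|\hat k-k_0|$ to the mean-square error. The result is a uniformly consistent estimator on $\Theta_\mu$ with the same bias and with values in $\{-1,\dots,K+1\}$.

If it is known that $1\le k_0\le K-1$, we may apply the construction to $z_2,\dots,z_{K-1}$ and add one. This gives an ordinary randomized selection rule, with values in $\{0,\dots,K\}$, that obeys the same upper bound on bias for those $k_0$.

## 4. Other estimators

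**4.1. Unknown separation.** The correction $r$ depends on $\delta$. If we omit it and take $a=n^{1/4}$, then (14) becomes the shrinkage estimator
$$\check k-\sum_{m=1}^{K-\check k}\{(E_0\chi)^{-m}-1\}. \tag{15}$$
As in [10], the shrinkage compensates for the bias caused by the zero coefficients. The next theorem shows that its exponent cannot be improved for all $\delta$ at once. The proof adapts the Phragmén–Lindelöf argument for Hardy's uncertainty principle [7].

**Theorem 3.** *As $n\to\infty$, the estimator (15) has $S\le K+1$ eventually, and $B\le e^{-(1/2+o(1))\delta n}$ for every fixed $\delta>0$. If a single sequence of estimators has $S\le e^{o(n)}$ and $B\le e^{-(c+o(1))\delta n}$ for every fixed $\delta>0$, then $c\le1/2$.*

*Proof.* The first assertion follows as in Theorem 2, using $E_u\chi\le e^{-(\mu-a)^2/2}$ for $|u|\ge\mu\ge a$.

For the second, suppose $c>1/2$. Let $h_n$ be the function in the proof of Theorem 1. Taking $\delta=1$, we have (8) with a constant $M_n=e^{o(n)}$. The subharmonic functions
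$$\ell_n(\zeta)=n^{-1}\log|h_n(n^{1/2}\zeta)/M_n|$$
satisfy $\ell_n(u+iv)\le v^2/2$ and $\ell_n(0)\to0$. Taking $\delta=u^2$ shows that $\limsup\ell_n(u)\le-cu^2$ for real $u\ne0$.

Fix $0<\vartheta<\pi/2$ and consider the sector $0<\arg\zeta<\vartheta$. There the subharmonic function $\ell_n-\frac12uv\tan\vartheta$ is nonpositive, so it is at most the Poisson integral of its boundary values. The harmonic polynomial
$$u^2-v^2+uv(\tan\vartheta-\cot\vartheta)$$
equals $u^2$ on the real ray and vanishes on the other ray. It is the Poisson integral of these values, because its order $2$ is less than $\pi/\vartheta$. By Fatou's lemma, inside the sector,
$$\limsup\ell_n(u+iv)\le-c(u^2-v^2)+uv\{(\tfrac12-c)\tan\vartheta+c\cot\vartheta\}.$$
Letting $\vartheta\uparrow\pi/2$ shows that $\ell_n\to-\infty$ in the open first quadrant. The same argument applies to the other quadrants. The mean value inequality on the unit circle and Fatou's lemma then give $\ell_n(0)\to-\infty$, a contradiction. $\square$

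**4.2. Estimators with large variance.** For $\alpha>0$ the product in (14) would compound the variance, so we use one radial function in its place. The substitution $(t^2-p^2)^{1/2}$ below is familiar from the Dolph–Chebyshev and Kaiser windows.

**Lemma 4.** *Fix $0<\alpha<\pi/2$ and suppose $K=o(\mu^2)$. There are real functions $g_d$ on $\mathbb R^d$, $1\le d\le K$, such that for $Z\sim N(\theta,I_d)$ we have $E_0g_d(Z)=1$ and, uniformly in $d$,*
$$\sup|g_d|\le e^{\{s(\alpha)+o(1)\}\mu^2},\qquad\sup_{|\theta|\ge\mu}|E_\theta g_d(Z)|\le e^{-\{b(\alpha)+o(1)\}\mu^2}.$$

*Proof.* Fix $0<\eta<1/2$ and put
$$A=\pi(1-\eta)\mu/2,\qquad p=A\tan\alpha,\qquad W=A\sec\alpha,\qquad\tau=\eta\mu/(d+2).$$
Define
$$D(q)=G(q)\Big(\frac{\sin\tau q}{\tau q}\Big)^{d+2},\qquad J(t)=D\big((|t|^2-p^2)^{1/2}\big),\quad t\in\mathbb R^d.$$
The function $D$ is even and $|D(q)|\le e^{\mu|q|}$. Using Lemma 2(a) for $|t|\le p$ and Lemma 2(b) for $p\le|t|\le W$, we get
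$$|J(t)|e^{|t|^2/2}\le\exp\{p^2/2+\eta\mu p+o(\mu^2)\},\qquad|t|\le W. \tag{16}$$

Since $d=o(\mu^2)$, eventually $\tau A\ge1$. For $|t|>W$ and $q=(|t|^2-p^2)^{1/2}$, we then have $\tau q\ge q/A\ge|t|/W$. Thus
$$|J(t)|\le(W/|t|)^{d+1}\exp\{-A^2/2+o(\mu^2)\}.$$
If $v_d$ is the volume of the ball $|t|\le W$, it follows that
$$\int_{|t|>W}|J|\le v_d\exp\{-A^2/2+o(\mu^2)\}. \tag{17}$$

Let $I=\int_{|t|\le W}J$. The integrand is positive for $|t|\le p$ and has modulus at most $e^{o(\mu^2)}$ elsewhere. On the ball $|t|\le\eta p$ it is at least $G(i(1-\eta)p)$. This ball has volume $v_d(\eta\sin\alpha)^d=v_de^{-o(\mu^2)}$. Since $U((1-\eta)p)$ is a positive constant times $\mu^2$, Lemma 2(d) gives
$$I\ge v_d\exp\{U((1-\eta)p)-o(\mu^2)\}\ge v_d\exp\{U(p)-\eta p^2-o(\mu^2)\}. \tag{18}$$

The restriction of $J$ to any line, parametrized by length, is integrable and extends to an entire function of type at most $\mu$. Applying the Paley–Wiener theorem on lines parallel to $\theta$, and then Fubini's theorem, we find that
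$$\int J(t)\cos(t\cdot\theta)\,dt=0,\qquad|\theta|\ge\mu.$$
Now set
$$g_d(z)=I^{-1}\int_{|t|\le W}J(t)e^{|t|^2/2}\cos(t\cdot z)\,dt .$$
Its mean is $1$ at $\theta=0$, and has modulus at most $I^{-1}\int_{|t|>W}|J|$ when $|\theta|\ge\mu$.

Direct integration gives
$$p^2/2-U(p)=(\alpha W^2-Ap)/\pi=(1-\eta)^2s(\alpha)\mu^2,$$
and hence $A^2/2+U(p)=(1-\eta)^2b(\alpha)\mu^2$. Combine (16)–(18) and let $\eta\to0$ slowly. $\square$

**Theorem 4.** *Fix $0<\alpha<\pi/2$ and suppose $K=o(\mu^2)$. There is an estimator with*
$$\sup|\hat k|\le e^{\{s(\alpha)+o(1)\}\mu^2},\qquad B=e^{-\{b(\alpha)+o(1)\}\mu^2}.$$
*Hence (4) is sharp.*

*Proof.* Take
$$\hat k=\sum_{k=1}^K\{1-g_{K-k+1}(z_k,\dots,z_K)\}.$$
For $\theta\in\Theta_\mu$, the vector $(\theta_k,\dots,\theta_K)$ is zero if $k>k_0$ and has length at least $\mu$ otherwise. Lemma 4 gives the upper bounds, and Theorem 1 gives the lower bound on $B$. $\square$

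Table 1 lists some points on the curve.

**Table 1.** Exponents of the standard deviation and of the least bias

| $\alpha$ | $0$ | $\pi/12$ | $\pi/6$ | $\pi/4$ | $\pi/3$ |
|---|---|---|---|---|---|
| $s(\alpha)$ | 0 | 0.010 | 0.095 | 0.448 | 1.930 |
| $b(\alpha)$ | 1.234 | 1.312 | 1.550 | 2.019 | 3.005 |

**4.3. Unordered covariates.** In this subsection only, let $k_0$ be the number of nonzero $\beta_j$. Let $\sigma_j$ be the standard error of the least-squares estimate $\hat\beta_j$. The distance from $f$ to the span of all columns but the $j$th is $|\beta_j|/\sigma_j$. The analogue of C2 is therefore that $|\beta_j|\ge\mu\sigma_j$ whenever $\beta_j\ne0$. Define $B$ over this class and $S$ over all $\beta$.

**Theorem 5.** *For unordered covariates and any design satisfying C1, both (7) and (4) hold. If $\log K=o(\mu^2)$, then (4) is sharp for every $0\le\alpha<\pi/2$.*

*Proof.* For attainment use $\sum_j\{1-g(\hat\beta_j/\sigma_j)\}$, with $g$ as in Theorem 2 if $\alpha=0$ and $g=g_1$ from Lemma 4 otherwise. Summation costs at most a factor $K$ in bias and in standard deviation, whatever the correlations.

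For the lower bound, let $e_1$ be the first unit vector and consider the line
$$\beta^{(m)}(u)=(0,m,\dots,m)^\top+u\sigma_1^{-1}(X^\top X)^{-1}e_1 .$$
Along it $f$ moves at unit speed and $\beta_1=u\sigma_1$. As in Theorem 1, $h_m(u)=K-E_{\beta^{(m)}(u)}\hat k$ extends to an entire function satisfying (6). For each fixed $u$, the corresponding inequality in (5) holds once $m$ is large. By (6) and the bound at zero, the $h_m$ are locally uniformly bounded. Montel's theorem gives a subsequential limit satisfying (5) and (6). Lemma 1 yields (7), and (4) follows as before. $\square$

## 5. Pooled estimates

The curve (3) also solves a minimax problem in which the estimator is unrestricted. Suppose that $N$ independent regressions with ordered covariates share a design. Their parameters are drawn from an unknown distribution $\Pi$ on $\Theta_\mu$, and the target is the mean dimension $\int k_0\,d\Pi$. For $K=1$ this is the proportion of nonzero effects.

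We allow Huber contamination. The response vectors are a sample from $(1-\epsilon)P_\Pi+\epsilon P'$, where $P_\Pi=\int P_\theta\,d\Pi$ and $P'$ is arbitrary. Let $\mathcal R$ be the minimax root-mean-square error over $\Pi$ and $P'$.

**Theorem 6.** *Fix $x>0$. Let $\epsilon\to0$, with $N\ge\epsilon^{-2}$, $K=o(\log(1/\epsilon))$ and $\mu=(2x/\pi)\{2\log(1/\epsilon)\}^{1/2}$. Then*
$$\mathcal R=\epsilon^{\gamma(x)+o(1)},\qquad\gamma(x)=\frac4\pi\int_0^{\min(x,1)}(1-t^2)^{1/2}\,dt .$$
*In particular, $\mathcal R=\epsilon^{1+o(1)}$ if and only if $x\ge1$.*

*Proof.* For $x\le1$ write $x=\cos\alpha$. By (3),
$$\log(1/\epsilon)=\{b(\alpha)+s(\alpha)\}\mu^2,\qquad\frac{b(\alpha)}{b(\alpha)+s(\alpha)}=1-\frac2\pi(\alpha-\sin\alpha\cos\alpha)=\gamma(x). \tag{19}$$
Average the $N$ estimates given by Theorem 4, or by Theorem 2 if $x=1$. The root-mean-square error is at most
$$B+(2\epsilon+N^{-1/2})\sup|\hat k|\le\epsilon^{\gamma(x)+o(1)}.$$
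For $x>1$ use the estimator constructed for $x=1$.

For the lower bound, let $T=\{0\}\cup\{u:|u|\ge\mu\}$ and identify $u$ with $\theta=(u,0,\dots,0)$. Consider finitely supported signed measures $\nu$ on $T$ with total mass zero, and write $\|\nu\|$ for the total variation norm. Put
$$\Delta=\sup\{|\nu(\{0\})|:\ \|\nu\|\le1,\ \|\nu*\varphi\|_1\le\epsilon\}\le\tfrac12 .$$
Each $\nu$ in this supremum is a difference $\Pi_0-\Pi_1$ of probability measures whose mean dimensions differ by $|\nu(\{0\})|$. Since $\|P_{\Pi_0}-P_{\Pi_1}\|\le\epsilon$, there are probability measures $P_0'$ and $P_1'$ with
$$(1-\epsilon)P_{\Pi_0}+\epsilon P_0'=(1-\epsilon)P_{\Pi_1}+\epsilon P_1'.$$
Hence $\mathcal R\ge\Delta/2$. This is the usual two-point argument for contamination [4].

By homogeneity, every finitely supported $\nu$ of mass zero satisfies
$$|\nu(\{0\})|\le\Delta\|\nu\|+(\Delta/\epsilon)\|\nu*\varphi\|_1 .$$
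Apply the Hahn–Banach theorem to the subspace of pairs $(\nu,\nu*\varphi)$ in $\ell^1(T)\times L^1(\mathbb R)$. It gives functions $e$ and $g$, with $|e|\le\Delta$ and $|g|\le\Delta/\epsilon$, such that
$$\nu(\{0\})=\int(e+g*\varphi)\,d\nu .$$
Two-point measures $\nu$ show that $1_{\{0\}}-e-g*\varphi$ equals a constant $c$ on $T$. Therefore $h=c+g*\varphi$ satisfies (5) and (6) with $B=\Delta$ and $S=\Delta/\epsilon$. By Lemma 1, for every $0<\alpha<\pi/2$,
$$\frac12\le\Delta\Big(\frac{2+\mu}\epsilon\Big)^{1-\omega}\exp\Big(\frac\pi4\mu^2\tan\alpha\Big).$$
If $x<1$, choose $\alpha=\arccos x$. Then (9) and (19) give $\Delta\ge\epsilon^{\gamma(x)+o(1)}$. If $x\ge1$, letting $\alpha\downarrow0$ gives $\Delta\ge\epsilon^{1+o(1)}$. $\square$

At $x=1$, inequality (2) shows that averaging the dimensions chosen by a selection rule, applied separately to each regression, leaves a worst-case error of at least $\epsilon^{1/\pi^2+o(1)}$. Averaging the corrected estimates reduces it to $\epsilon^{1+o(1)}$.

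## 6. Conclusion

Under C1 and C2, with subexponential variance, the least worst-case bias is $e^{-(c+o(1))\delta n}$. The constant is $c=1/8$ for estimators confined to $[0,K]$, $c=1/2$ when one estimator must attain the same constant for every $\delta$, and $c=\pi^2/8$ when $\delta$ is known. Any further gain costs at least the variance given by (3). That cost is exact for ordered covariates when $K=o(n)$, and for unordered covariates whenever $K<n$.

Three questions are not settled here:

- whether (3) is attained for $\alpha>0$ when the number of ordered covariates is proportional to $n$;
- what the curve becomes when the variance is bounded only on $\Theta_\mu$;
- what the exact exponent in §5 is without contamination, where taking $\epsilon=N^{-1/2}$ in Theorem 6 gives only an upper bound.
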